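# On Weak-to-Strong Generalization at 50% Label Noise: Which $f$-Divergences Still Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025) test $f$-divergence losses for weak-to-strong generalization (W2SG) by replacing up to half of the teacher's soft labels with their complements. At one half the teacher's decisions are pure noise, but its confidence survives. We determine which losses can use it. For $k$ classes the corresponding noise permutes the coordinates of each label at random. We prove that a regularizer can make an $f$-divergence proper under this noise for every $k$ if and only if the divergence is a coordinatewise squared Hilbert distance plus forward and reverse KL terms. The KL terms ignore the teacher entirely, whereas Jensen–Shannon recovers the label up to permutation. For a linear student with Gaussian features and a better-than-chance initialization, gradient flow at 50% noise has three outcomes. Accuracy tends to 100% under Hellinger and Jensen–Shannon, stays constant under both KL divergences and Jeffreys, and falls to 50% under $\chi^2$. A finite-sample guarantee extends past 50% noise, and a symmetrized loss tolerates arbitrary flips.

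## 1 Introduction

In W2SG, a pre-trained student is fine-tuned on the predictions of a weaker teacher and is expected to surpass it (Burns et al., 2023). Yao et al. (2025) propose $f$-divergences as training losses for this task. They show that these losses are equivalent once the confidence regularizer is suitably transformed. They also compare six of them when a fraction $\eta$ of the soft labels $w$ is replaced by $1-w$.

Their last noise level is $\eta=1/2$, where the usual theory of label noise stops. A hard label flipped with probability one half is independent of the input. A soft label still reveals the unordered pair $\{w,1-w\}$, so it tells the student how sure the teacher was. This suggests a question: *when half of the soft labels are flipped, can the student still surpass its teacher, and which $f$-divergences allow it?*

We give three answers.

1. **A classification.** Among all convex generators, with no smoothness assumed, we find those that a regularizer can make proper for randomly permuted labels on any number of classes (Theorem 4.1). Of the six losses tested by Yao et al., only Jensen–Shannon (JS) identifies the label up to permutation when $k\ge3$.
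2. **A trichotomy for training.** In a Gaussian model at 50% noise, the unmodified losses drive the student's error to zero, freeze it, or drive it to chance (Theorem 4.2). This holds with or without confidence regularization, even for a teacher that is barely better than chance before its labels are flipped.
3. **Guarantees past one half.** With Hellinger or JS, stochastic gradient descent reaches error $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ labels for all noise rates in an interval extending beyond $1/2$. After symmetrizing the loss, an adversary may flip any set of labels (Theorem 4.3).

## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) bound the student's gain by its misfit to the teacher. Mulgund and Pabbaraju (2025) and Xu et al. (2026) extend this analysis to Bregman divergences, including KL. Our noise model and losses come from Yao et al. (2025), who study this noise empirically.

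**Label noise.** Symmetric losses tolerate uniform noise on hard labels at rates below $(k-1)/k$ (Ghosh et al., 2017). Wei and Liu (2021) and Englesson and Azizpour (2021) develop robust objectives from $f$-divergences. Novello and Tonello (2025, Theorem III.7) prove tolerance below $(k-1)/k$ for every member of their $f$-divergence family. The distillation analyses of Das and Sanghavi (2023) and Dang et al. (2026) also start from noisy hard labels. We treat the endpoint $(k-1)/k$ and rates beyond it, where the choice of $f$ becomes decisive. This requires soft labels and some prior information about the names of the classes.

**Hilbertian divergences.** Fuglede (2005) describes the homogeneous squared Hilbert distances on the half-line by a spectral integral, and Fuglede and Topsøe (2004) treat JS. The sufficiency half of Theorem 4.1 is the kernel-score argument (Gneiting and Raftery, 2007) applied to that integral. Our contribution is the converse, including the fact that the two KL divergences are the only additional terms. It starts from cyclic monotonicity (Rockafellar, 1970; Rochet, 1987).

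**Phase retrieval.** Learning from the magnitude of a logit is a form of phase retrieval, for which dedicated estimators are known (Candès et al., 2015; Neykov et al., 2016). Reducing Gaussian dynamics to an overlap is standard (Ben Arous et al., 2021). Joshi et al. (2024) show that the loss determines which label statistics a gradient method can access. We identify which of the losses already used in W2SG perform phase retrieval.

## 3 Preliminaries

### 3.1 $f$-Divergence Losses with Shuffled Labels

Let $\Delta_k$ be the set of probability vectors with $k\ge2$ positive coordinates. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, put
$$K(s,w)=wf(s/w),\qquad \mathrm D_f(p\|q)=\sum_jK(p_j,q_j).$$
The student's prediction is the first argument. For two models, write $R_f(G,G')=\mathbb E_x\,\mathrm D_f(G(x)\|G'(x))$.

A *shuffled label* is $\Pi q$, where $\Pi$ is a uniform random permutation of the coordinates, drawn independently for each example. For $k=2$ this is complementation with probability $1/2$. The expected loss is
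$$\bar{\mathrm D}_f(p,q)=\mathbb E_\Pi\,\mathrm D_f(p\|\Pi q)=\frac1k\sum_{j,l}K(p_j,q_l).$$
It is convex and permutation invariant in $p$, so the uniform vector minimizes it. To make the teacher's label a minimizer, a regularizer is needed.

**Definition 3.1.** Fix $k$. The generator $f$ is:

- *blind* if $\bar{\mathrm D}_f(p,q)=A(p)+B(q)$ for some functions $A,B$;
- *shuffle-proper* if some $\Psi:\Delta_k\to\mathbb R$ satisfies
$$\bar{\mathrm D}_f(q,q)+\Psi(q)\le\bar{\mathrm D}_f(p,q)+\Psi(p)\qquad\text{for all }p,q\in\Delta_k;\tag{1}$$
- *strictly shuffle-proper* if $\Psi$ can be chosen so that equality in (1) forces $p$ to be a permutation of $q$.

A blind loss is shuffle-proper in a degenerate way, with $\Psi=-A$. Its population minimizers do not depend on the teacher, for any student class and any label-independent regularizer.

### 3.2 Weak-to-Strong Generalization with Flipped Labels

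For training dynamics we use a binary model. The student's representation is $x\sim N(0,I_d)$ with $d\ge2$. The true class is $\operatorname{sign}\langle u,x\rangle$, where $\|u\|=1$. The teacher's logit is
$$y=\beta\langle u,x\rangle+\zeta,\qquad \zeta\sim N(0,\omega^2),\qquad\beta,\omega>0.$$
The independent term $\zeta$ represents spurious features outside the student's representation. The teacher's error is $\pi^{-1}\arctan(\omega/\beta)$, which can be any number in $(0,1/2)$.

Let $\sigma$ be the sigmoid. The student observes $\sigma(Sy)$, where the independent sign $S$ equals $-1$ with probability $\eta$. Let $\ell(z,y)$ be the $f$-divergence between the Bernoulli laws with parameters $\sigma(z)$ and $\sigma(y)$. The objective is
$$L(\theta)=\mathbb E\big[\ell(\langle\theta,x\rangle,Sy)+\alpha\,\psi(\langle\theta,x\rangle)\big]+\tfrac\gamma2\|\theta\|^2,\qquad\psi(z)=\ln(1+e^{-|z|}).\tag{2}$$
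Here $\psi$ is the confidence regularizer of Burns et al. (2023), with hardening threshold $1/2$. The student's error is $\operatorname{err}(\theta)=\angle(\theta,u)/\pi$.

## 4 Theoretical Analysis

Table 1 summarizes the results for the six losses of Yao et al. (2025).

**Table 1.** Behavior under shuffled labels.

| Loss | $f(t)$ | Recovered with a suitable regularizer | Limiting error at $\eta=1/2$ |
|---|---|---|---|
| The two KL divergences | $-\ln t$, $\;t\ln t$ | nothing | initial error |
| Jeffreys | $(t-1)\ln t$ | nothing | initial error |
| Squared Hellinger | $(\sqrt t-1)^2$ | $\sum_j\sqrt{q_j}$ | $0$ |
| JS | $\frac12\big(t\ln t-(t+1)\ln\frac{t+1}2\big)$ | $q$ up to permutation | $0$ |
| Pearson $\chi^2$ | $(t-1)^2$ | no proper regularizer exists | $1/2$ |

Cross-entropy differs from the loss with $f(t)=-\ln t$ by a term that does not involve the student.

### 4.1 Classification of Shuffle-Proper Losses

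For $p\in\Delta_k$, define $Z_p(\lambda)=\sum_jp_j^{1/2+\mathrm i\lambda}$.

**Theorem 4.1** (Proved in Appendix B.1). *For a convex $f$ with $f(1)=0$, the following are equivalent.*

1. *$f$ is shuffle-proper for infinitely many $k$.*
2. *$f$ is shuffle-proper for every $k$.*
3. *There are $a,b\ge0$, $c\in\mathbb R$ and a finite positive measure $\nu$ on $[0,\infty)$, possibly zero, such that*
$$f(t)=a\,t\ln t-b\ln t+c(t-1)+\int\big|t^{1/2+\mathrm i\lambda}-1\big|^2\,d\nu(\lambda).\tag{3}$$

*In this case (1) holds with*
$$\Psi_f(p)=\frac1k\int|Z_p|^2d\nu-a\sum_jp_j\ln p_j+\frac bk\sum_j\ln p_j,$$
*and the difference between its right and left sides is*
$$\mathcal E(p,q)=\frac1k\int|Z_p(\lambda)-Z_q(\lambda)|^2\,d\nu(\lambda).\tag{4}$$

*Proof sketch.* The shuffled loss is bilinear in the empirical distributions of the coordinates of $p$ and $q$. Summing (1) around cycles forces this form to be symmetric and negative semidefinite on signed measures with zero mass and zero mean. Homogeneity makes it translation invariant in logarithmic coordinates, so Bochner's theorem applies. The two moment constraints leave a four-dimensional null space, which contains the KL terms.

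The integral in (3) contributes $\sum_j\int|p_j^{1/2+\mathrm i\lambda}-q_j^{1/2+\mathrm i\lambda}|^2d\nu$ to $\mathrm D_f$, which is a squared Hilbert distance. Thus symmetry and Hilbert geometry, up to KL terms, follow from properness alone. By (4), the loss recovers exactly the values of $Z_q$ on the support of $\nu$.

**Corollary 4.1** (Proved in Appendix B.2).

1. *$f$ is blind for every $k$ if and only if $\mathrm D_f$ is a nonnegative combination of the two KL divergences.*
2. *If (3) holds and the support of $\nu$ has a finite accumulation point, then $f$ is strictly shuffle-proper for every $k$. This covers JS and total variation.*
3. *Squared Hellinger is shuffle-proper for every $k$, and strictly so exactly when $k=2$.*
4. *Pearson's $\chi^2$, in either order of its arguments, is not shuffle-proper for any $k$.*

For JS and Hellinger, $\Psi_f(p)$ equals $-\frac12\bar{\mathrm D}_f(p,p)$ up to a constant. It rewards a prediction for differing from its own shuffles, so it is a confidence regularizer.

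The labels are permuted independently, yet a student that shares parameters across inputs can remove all but one global permutation.

**Corollary 4.2** (Proved in Appendix B.3). *Let $f$ generate JS. Let $\hat G$ minimize $\mathbb E_x[\bar{\mathrm D}_f(G(x),G^w(x))+\Psi_f(G(x))]$ over a class $\mathcal F$, where $G^w$ is the teacher.*

1. *If the ground truth $G^\star$ lies in $\mathcal F$, then $\mathbb E_x\,\mathcal E(\hat G(x),G^\star(x))\le4R_f(G^w,G^\star)$.*
2. *Suppose $x$ has a density on a connected open subset of $\mathbb R^d$, all models in $\mathcal F$ are real-analytic there, and $G^w\in\mathcal F$. Then $\hat G=\Pi G^w$ for one fixed permutation $\Pi$.*

**Remark (equivalence of losses).** In Theorem 4.3 of Yao et al. (2025), the transformation of the regularizer depends on each example's weak label. This dependence cannot be removed. Take $k=2$, a single input and $\alpha>0$, and put $\phi(s)=\sqrt s+\sqrt{1-s}$. On $s\ge1/2$, the regularized Hellinger objective at 50% noise is $2-\phi(s)\phi(w)-\alpha\ln s$. Its minimizer is interior and solves $-s\phi'(s)=\alpha/\phi(w)$, so it determines $\{w,1-w\}$. Under either KL loss and any fixed transformation of $\psi$, the minimizers are the same for all $w$.

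### 4.2 Three Outcomes at 50% Noise

We now train on (2), with no specially designed regularizer. Setting $\alpha=0$ gives the plain $f$-divergence loss.

**Theorem 4.2** (Proved in Appendix B.4). *Let $\eta=1/2$, $\alpha\ge0$, $\gamma=0$ and $0<\operatorname{err}(\theta_0)<1/2$. For each loss below, the flow $\dot\theta_t=-\nabla L(\theta_t)$ exists and is nonzero for all $t\ge0$. Put*
$$J_t=\tan\big(\pi\operatorname{err}(\theta_t)\big),\qquad\tau(t)=\int_0^t\frac{dt'}{(1+\|\theta_0\|)^3+12\alpha t'}.$$
*There is $c>0$, depending only on $\beta$ and $\omega$, such that:*

1. *For squared Hellinger and JS, $J_t\le e^{-c\tau(t)}J_0$. The error decreases to $0$.*
2. *For both KL divergences and Jeffreys, the error is constant.*
3. *For $\chi^2$ in either order, $J_t\ge e^{c\tau(t)}J_0$. The error increases to $1/2$.*

*Proof sketch.* Gaussian integration by parts expresses the angular velocity through the mixed derivative of the flip-averaged loss. When both logits are positive, this derivative has one sign in case 1, vanishes in case 2, and has the opposite sign in case 3. The norm grows at most like $t^{1/3}$, which is slow enough for the rotation to finish.

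Hellinger and JS make confidence cheaper for the student where the teacher is confident. This aligns the two decision boundaries. The $\chi^2$ loss makes confidence more expensive there, which turns the student's boundary orthogonal to the true one. All of the gain comes from the labels, since the isotropic inputs carry no information about $u$.

Some initial information is necessary, because at $\eta=1/2$ the directions $u$ and $-u$ generate the same data. Since $L$ is then even, a Hellinger or JS student that starts below chance converges to accuracy $0$.

### 4.3 Finite Samples and Noise Beyond 50%

Consider gradient descent on (2) with step size $h$, estimating the expectation from a fresh batch of $m$ examples at each step.

**Theorem 4.3** (Proved in Appendix B.5). *Use squared Hellinger or JS. Let $\alpha,\gamma>0$, and let $\theta_0\ne0$ have error below $1/2$. There are $\eta_0>1/2$, $h>0$ and $C$, depending only on $\alpha,\gamma,\beta,\omega,\|\theta_0\|$ and $\operatorname{err}(\theta_0)$, with the following property. For $\varepsilon,\delta\in(0,1/2)$, take*
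$$T=\lceil C\ln(1/\varepsilon)\rceil,\qquad m\ge C\,\frac{d+\ln(T/\delta)}{\varepsilon^2}.$$
*Then $\operatorname{err}(\theta_T)\le\varepsilon$ with probability at least $1-\delta$ in each of these settings:*

1. *Labels are flipped independently at any rate $\eta\in[0,\eta_0]$.*
2. *An adversary who sees all the data flips any subset of the labels, and the student replaces $\ell(z,y)$ by $\frac12(\ell(z,y)+\ell(z,-y))$.*

*Proof sketch.* The confidence term keeps the norm away from zero, and weight decay keeps it bounded. On the resulting region, the drift toward $u$ has a positive lower bound at $\eta=1/2$. The bound survives a small increase of $\eta$ and the sampling error.

The algorithm does not need to know $\eta$. Up to logarithms, its sample size depends on $d$ and $\varepsilon$ as least squares on the unflipped logits does. For the KL losses and Jeffreys, the drift points away from $u$ at every $\eta>1/2$, by equation (10) below.

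## 5 Comparison with Reported Experiments

Theorem 4.2 suggests that, at 50% noise, Hellinger should amplify whatever deviation from chance cross-entropy leaves in place, whether helpful or harmful. Table 2 of Yao et al. (2025) has eleven rows in which cross-entropy differs from 50% accuracy. In all eleven, Hellinger lies farther from 50% on the same side: six below chance and five above.

The other predictions fit less well. JS is farther from chance than cross-entropy in only four of these rows, and $\chi^2$ is closer in seven. Those experiments fine-tune whole language models for one epoch, which is outside our model. We ran no new experiments.

## 6 Conclusion

Randomly permuting a soft label removes its predicted class and preserves its confidence profile. The $f$-divergences that can be made proper for this profile on every number of classes are the Hilbertian ones, up to KL terms that ignore it. In the binary Gaussian model, Hellinger and JS use the profile to learn the true classifier from a weak teacher at a noise level where the cross-entropy student's accuracy does not move.

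## Limitations

Theorem 4.1 concerns losses that work for unboundedly many classes. It does not classify the losses that work for a single $k$. Theorems 4.2 and 4.3 assume a linear head, Gaussian features and independent teacher error, and we do not determine the largest possible $\eta_0$. All positive results rely on noise that permutes a label while preserving its values.

## References

- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- C. Burns et al. (2023). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- E. Candès, X. Li, M. Soltanolkotabi (2015). Phase retrieval via Wirtinger flow. *IEEE Trans. Inf. Theory*.
- M. Charikar, C. Pabbaraju, K. Shiragur (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- H. Dang, P. Patil, A. Rinaldo (2026). Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
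- R. Das, S. Sanghavi (2023). Understanding self-distillation in the presence of label noise. *ICML*.
- E. Englesson, H. Azizpour (2021). Generalized Jensen–Shannon divergence loss for learning with noisy labels. *NeurIPS*.
- B. Fuglede (2005). Spirals in Hilbert space: With an application in information theory. *Expo. Math.*
- B. Fuglede, F. Topsøe (2004). Jensen–Shannon divergence and Hilbert space embedding. *ISIT*.
- A. Ghosh, H. Kumar, P. S. Sastry (2017). Robust loss functions under label noise for deep neural networks. *AAAI*.
- T. Gneiting, A. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*.
- N. Joshi, T. Misiakiewicz, N. Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*.
- A. Mulgund, C. Pabbaraju (2025). Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
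- M. Neykov, Z. Wang, H. Liu (2016). Agnostic estimation for misspecified phase retrieval models. *NeurIPS*.
- N. Novello, A. Tonello (2025). Robust classification with noisy labels based on posterior maximization. arXiv:2504.06805.
- J.-C. Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- J. Wei, Y. Liu (2021). When optimizing $f$-divergence is robust with label noise. *ICLR*.
- G. Xu, W. Yao, Z. Wang, Y. Liu (2026). Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*; arXiv:2505.24313.
- W. Yao, G. Xu, H. Tang, W. Yang, D. Di, Z. Wang, Y. Liu (2025). On weak-to-strong generalization and $f$-divergence. arXiv:2506.03109.

# Appendix

## A Standard Lemmas

**Lemma A.1** (Bochner). Let $F:\mathbb R\to\mathbb R$ be continuous and even, with every matrix $(F(x_j-x_l))_{j,l}$ positive semidefinite. Then $F(x)=\int e^{\mathrm i\lambda x}dm(\lambda)$ for a finite, even, positive measure $m$. A finite measure is determined by its Fourier transform.

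**Lemma A.2** (Gaussian integration by parts). If $x\sim N(0,\Sigma_0)$, and $F$ is $C^1$ with $F$ and $\nabla F$ of at most exponential growth, then $\mathbb E[xF(x)]=\Sigma_0\,\mathbb E\nabla F(x)$.

**Lemma A.3.** Let $g_j=\chi_jx_j$, $j\le m$, be i.i.d., where $x_j\sim N(0,I_d)$ and $|\chi_j|\le A$. The scalar $\chi_j$ may depend on $x_j$. With probability at least $1-\delta$,
$$\Big\|\frac1m\sum_jg_j-\mathbb Eg_1\Big\|\le CA\sqrt{\frac{d+\ln(1/\delta)}m},$$
where $C$ is universal.

*Proof.* For a unit vector $e$, we have $|\langle g_j,e\rangle|\le A|\langle x_j,e\rangle|$, so $\langle g_j,e\rangle$ has subgaussian norm $O(A)$. Apply the subgaussian Hoeffding inequality on a $1/2$-net of the sphere with at most $5^d$ points. ∎

## B Main Proofs

### B.1 Proof of Theorem 4.1

The implication $2\Rightarrow1$ is immediate.

**Proof of $3\Rightarrow2$.** The shuffled loss is linear in $f$. The generators $t\ln t$, $-\ln t$ and $t-1$ give, respectively,
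$$\sum_jp_j\ln p_j-\frac1k\sum_j\ln q_j,\qquad\sum_jq_j\ln q_j-\frac1k\sum_j\ln p_j,\qquad0.\tag{5}$$
Put
$$f_\lambda(t)=|t^{1/2+\mathrm i\lambda}-1|^2=1+t-2\sqrt t\cos(\lambda\ln t).$$
Its kernel is $K(s,w)=s+w-2\operatorname{Re}(s^{1/2+\mathrm i\lambda}w^{1/2-\mathrm i\lambda})$, so its shuffled loss is $2-\frac2k\operatorname{Re}(Z_p\overline{Z_q})$. Adding $\Psi_f(p)$ cancels the $p$-dependent terms from (5) and completes the square. Hence $\bar{\mathrm D}_f(p,q)+\Psi_f(p)$ equals $\mathcal E(p,q)$ plus a function of $q$. This proves (4) and (1).

**Proof of $1\Rightarrow3$.**

*Step 1: cyclic inequalities.* For finitely supported signed measures on $(0,\infty)$, define
$$\mathcal B(\mu,\mu')=\iint K(s,w)\,d\mu(s)\,d\mu'(w).$$
Let $\mathcal M$ be the set of finitely supported probability measures on $(0,\infty)$ with mean one.

Given $\mu=\sum_l\mu_l\delta_{t_l}\in\mathcal M$, choose nonnegative integers $k_l$ with sum $k$ and $k_l/k\to\mu_l$. Let $p^k(\mu)\in\Delta_k$ have $k_l$ coordinates equal to $t_l/\sum_jk_jt_j$. After multiplication by $k$, these coordinates converge to $t_l$. Since $K$ is continuous and homogeneous of degree one,
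$$\bar{\mathrm D}_f\big(p^k(\mu),p^k(\mu')\big)\to\mathcal B(\mu,\mu').$$

Take $\mu^1,\dots,\mu^n\in\mathcal M$ and set $\mu^{n+1}=\mu^1$. Sum (1) over $j$ with $q=p^k(\mu^j)$ and $p=p^k(\mu^{j+1})$. The regularizer cancels. Letting $k\to\infty$ through the shuffle-proper values gives
$$\sum_j\mathcal B(\mu^{j+1}-\mu^j,\mu^j)\ge0.$$

*Step 2: symmetry and sign.* Let $\mathcal V$ be the space of finitely supported real signed measures with zero mass and zero first moment. Given $\xi_1,\dots,\xi_n\in\mathcal V$, choose $\mu^0\in\mathcal M$ charging every point of their supports. To do so, give those points small masses and correct the total mass and mean with atoms at $1/2$ and $2$.

For small $\epsilon>0$, all the measures $\mu^0+\epsilon\xi_j$ lie in $\mathcal M$. In Step 1 the terms containing $\mu^0$ telescope. With $\xi_{n+1}=\xi_1$, this leaves
$$\sum_j\mathcal B(\xi_{j+1}-\xi_j,\xi_j)\ge0.\tag{6}$$
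The cycle $(0,\xi)$ gives $\mathcal B(\xi,\xi)\le0$. Next take $\xi_j=\xi\cos(2\pi j/n)+\xi'\sin(2\pi j/n)$ and let $n\to\infty$. Then (6) gives
$$0\le\int_0^{2\pi}\mathcal B(-\xi\sin\varphi+\xi'\cos\varphi,\ \xi\cos\varphi+\xi'\sin\varphi)\,d\varphi=\pi\big(\mathcal B(\xi',\xi)-\mathcal B(\xi,\xi')\big).$$
Exchanging $\xi$ and $\xi'$ shows that $\mathcal B$ is symmetric on $\mathcal V$.

*Step 3: the spectral measure.* Put $g(x)=e^{-x/2}f(e^x)$ and $\mathsf e_x=e^{-x/2}\delta_{e^x}$. Then $\mathcal B(\mathsf e_x,\mathsf e_y)=g(x-y)$. For $h>0$, define
$$Q_hF(x)=2\cosh(h/2)F(x)-F(x+h)-F(x-h).$$
The measure $\mathsf e_x$ has mass $e^{-x/2}$ and first moment $e^{x/2}$, and $Q_h$ annihilates both functions. Therefore
$$\xi_x=2\cosh(h/2)\mathsf e_x-\mathsf e_{x+h}-\mathsf e_{x-h}\in\mathcal V,\qquad\mathcal B(\xi_x,\xi_y)=Q_h^2g(x-y).$$
By Step 2 and Lemma A.1,
$$-Q_h^2g(x)=\int e^{\mathrm i\lambda x}dm_h(\lambda)$$
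for a finite, even, positive measure $m_h$.

The operator $Q_h$ multiplies $e^{\mathrm i\lambda x}$ by $q_h(\lambda)=2\cosh(h/2)-2\cos(h\lambda)$. For each $h$, this function is bounded above and below by positive constants. Since $Q_1$ and $Q_h$ commute, uniqueness of Fourier transforms gives $q_1^2m_h=q_h^2m_1$. Hence $m=m_h/q_h^2$ is a finite, even, positive measure that does not depend on $h$. The continuous function
$$F(x)=g(x)+\int\cos(\lambda x)\,dm(\lambda)$$
then satisfies $Q_h^2F=0$ for every $h>0$.

*Step 4: the null space.* Let $\tilde F$ be the convolution of $F$ with a smooth compactly supported mollifier. Then $Q_h^2\tilde F=0$. Dividing by $h^4$ and letting $h\to0$ gives $(\frac14-\partial_x^2)^2\tilde F=0$. So $\tilde F$ lies in the span of $e^{\pm x/2}$ and $xe^{\pm x/2}$. This finite-dimensional space is closed under locally uniform limits, so it contains $F$.

Multiply by $e^{x/2}$, put $t=e^x$, and let $\nu$ be half the image of $m$ under $\lambda\mapsto|\lambda|$. For some real $A,B,a,b$,
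$$f(t)=A+Bt+a\,t\ln t-b\ln t-2\sqrt t\int\cos(\lambda\ln t)\,d\nu(\lambda).$$
The condition $f(1)=0$ gives $A+B=2\nu([0,\infty))$. This is (3) with $c=B-\nu([0,\infty))$.

Finally, the integral in (3) is $O(1+t)$, and the convex function $f$ has an affine minorant. Letting $t\to\infty$ gives $a\ge0$, and letting $t\to0$ gives $b\ge0$. ∎

### B.2 Proof of Corollary 4.1

For any $\Psi$, the gaps in (1) at $(p,q)$ and at $(q,p)$ sum to
$$\Gamma(p,q)=\bar{\mathrm D}_f(p,q)+\bar{\mathrm D}_f(q,p)-\bar{\mathrm D}_f(p,p)-\bar{\mathrm D}_f(q,q).$$
Shuffle-properness therefore requires $\Gamma\ge0$. Strictness requires $\Gamma>0$ unless $p$ is a permutation of $q$. Under (3), $\Gamma=2\mathcal E$.

**Part 1.** Combinations of the KL divergences are blind by (5). Conversely, a loss that is blind for every $k$ is shuffle-proper, so it has the form (3). It also has $\Gamma=0$. Take $p$ uniform and $q$ nonuniform. For every real $\lambda$,
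$$|Z_q(\lambda)|\le\sum_j\sqrt{q_j}<\sqrt k=|Z_p(\lambda)|.$$
Thus $\mathcal E(p,q)=0$ forces $\nu=0$.

**Part 2.** If $\mathcal E(p,q)=0$, the entire function $Z_p-Z_q$ vanishes on the support of $\nu$, and hence everywhere. The exponentials $e^{\mathrm i\lambda\ln t}$ are linearly independent for distinct $t$. So each value $t$ occurs equally often in $p$ and in $q$.

The measures for JS and total variation are known, and we verify them:
$$d\nu_{\rm JS}=\frac{d\lambda}{(1+4\lambda^2)\cosh\pi\lambda},\qquad d\nu_{\rm TV}=\frac{2\,d\lambda}{\pi(1+4\lambda^2)}.$$
We have $f_\lambda''(t)=\frac12(1+4\lambda^2)t^{-3/2}\cos(\lambda\ln t)$ and $\int_0^\infty\frac{\cos\lambda x}{\cosh\pi\lambda}d\lambda=\frac1{2\cosh(x/2)}$. Hence $\int f_\lambda\,d\nu_{\rm JS}$ has second derivative $1/(2t(1+t))$, as does the JS generator. Both functions vanish at $1$ together with their first derivatives, so they agree.

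Similarly, $\int\cos(\lambda x)\,d\nu_{\rm TV}=\frac12e^{-|x|/2}$ gives
$$\int f_\lambda(t)\,d\nu_{\rm TV}=\tfrac12(1+t)-\min(1,t)=\tfrac12|t-1|.$$
Both measures have full support.

**Part 3.** Here $\nu=\delta_0$, so $\mathcal E(p,q)=\frac1k(\sum_j\sqrt{p_j}-\sum_j\sqrt{q_j})^2$. For $k=2$, the sum $\sum_j\sqrt{p_j}$ is strictly decreasing in $|p_1-\frac12|$. For $k\ge3$, the strictly decreasing probability vectors form a relatively open set of dimension at least two. No continuous real function is injective on such a set. Thus $\Gamma$ vanishes at two vectors that are not permutations of each other.

**Part 4.** For $f(t)=(t-1)^2$, we have $\bar{\mathrm D}_f(p,q)=\frac1k(\sum_jp_j^2)(\sum_jq_j^{-1})-1$. Hence
$$\Gamma(p,q)=-\frac1k\Big(\sum_jp_j^2-\sum_jq_j^2\Big)\Big(\sum_jp_j^{-1}-\sum_jq_j^{-1}\Big).$$
This is negative when $q$ is uniform and $p$ is not. Reversing the divergence leaves $\Gamma$ unchanged. ∎

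### B.3 Proof of Corollary 4.2

For JS, all terms of the objective are bounded. By (4), $\hat G$ minimizes $\mathsf d(G,G^w)$ over $\mathcal F$, where $\mathsf d(G,G')^2=\mathbb E_x\,\mathcal E(G(x),G'(x))$. The function $\mathsf d$ is an $L^2$ pseudometric.

For part 1, the triangle inequality gives $\mathsf d(\hat G,G^\star)\le2\,\mathsf d(G^w,G^\star)$. The claim follows because, by Cauchy–Schwarz,
$$\mathcal E(p,q)\le\sum_j\int\big|p_j^{1/2+\mathrm i\lambda}-q_j^{1/2+\mathrm i\lambda}\big|^2d\nu=\mathrm D_f(p\|q).$$

For part 2, $\mathsf d(\hat G,G^w)=0$, so $\hat G(x)$ is almost surely a permutation of $G^w(x)$. Some fixed $\Pi$ therefore satisfies $\hat G=\Pi G^w$ on a set of positive Lebesgue measure. A real-analytic function on a connected open set that vanishes on such a set is identically zero. ∎

### B.4 Proof of Theorem 4.2

*Step 1: the gradient.* We allow general $\eta$ and $\gamma$ in this step. Write
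$$r=\|\theta\|,\qquad v=\theta/r,\qquad\rho=\langle v,u\rangle,\qquad X=\langle v,x\rangle,\qquad\kappa=-\partial_z\partial_y\ell.$$
For each listed loss, $\ell$ is smooth and each of its derivatives grows at most exponentially. The function $\psi$ is Lipschitz, and its kink is hit with probability zero when $\theta\ne0$. So we may differentiate under the expectation. Applying Lemma A.2 to the component of $x$ orthogonal to $v$ gives
$$-\nabla L(\theta)=U\,v+W\,(u-\rho v),\tag{7}$$
where
$$U=-\mathbb E[X\,\partial_z\ell(rX,Sy)]+\alpha\,\mathbb E[|X|\,\sigma(-r|X|)]-\gamma r,\qquad W=\beta\,\mathbb E[S\,\kappa(rX,Sy)].$$

Put $\Sigma=\beta^2+\omega^2$ and $\Lambda=\Sigma-\beta^2\rho^2\in[\omega^2,\Sigma]$. We may write $y=\beta\rho X+\sqrt\Lambda X'$, with $X'$ an independent standard Gaussian. Thus $U$ and $W$ are smooth functions of $(r,\rho)\in[0,\infty)\times[-1,1]$. They are affine in $\eta$ and do not depend on $d$. The flow satisfies
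$$\dot r=U,\qquad\dot\rho=(1-\rho^2)\,W/r.\tag{8}$$

*Step 2: the sign of the mixed derivative.* Let $s=\sigma(z)$, $w=\sigma(y)$, $\bar s=1-s$ and $\bar w=1-w$. Direct differentiation gives
$$\kappa(z,y)=s\bar sw\bar w\Big[\frac s{w^2}f''\Big(\frac sw\Big)+\frac{\bar s}{\bar w^2}f''\Big(\frac{\bar s}{\bar w}\Big)\Big]>0.$$
The function $H(z,y)=\kappa(z,y)-\kappa(z,-y)$ is odd in each variable. Its values are as follows.

| Loss | $H/(s\bar sw\bar w)$ |
|---|---|
| Squared Hellinger | $\frac12(s^{-1/2}-\bar s^{-1/2})(w^{-1/2}-\bar w^{-1/2})$ |
| JS | $\dfrac{(2s-1)(2w-1)}{(1-(s+w-1)^2)(1-(s-w)^2)}$ |
| Both KL divergences, Jeffreys | $0$ |
| $\chi^2$ | $2(s-\bar s)(w^{-2}-\bar w^{-2})$ |
| Reversed $\chi^2$ | $2(w-\bar w)(s^{-2}-\bar s^{-2})$ |

Set $\iota=1$ for Hellinger and JS, and $\iota=-1$ for the two $\chi^2$ losses. Then $\iota H>0$ for $z,y>0$. In these four cases the zero at $z=0$ is simple. By compactness, $\iota H(z,y)\ge c_1z$ on $[0,1]\times[1,2]$ for some $c_1>0$.

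*Step 3: the angular drift.* Let $\eta=1/2$ and $\rho\in[0,1]$. Let $\varphi_\rho$ be the density of $(X,y)$. Folding the four quadrants gives
$$W=\beta\int_0^\infty\!\!\int_0^\infty H(rX,y)\,\big[\varphi_\rho(X,y)-\varphi_\rho(X,-y)\big]\,dX\,dy.$$
The bracket equals
$$\frac1{\pi\sqrt\Lambda}\exp\Big(-\frac{\Sigma X^2+y^2}{2\Lambda}\Big)\sinh\Big(\frac{\beta\rho Xy}\Lambda\Big).$$
It is nonnegative, and it is at least $c_2\rho X$ on $[0,1]\times[1,2]$, where $c_2>0$ depends only on $\beta,\omega$. Restricting the integral to $X\le1/(1+r)$ and $y\in[1,2]$ yields
$$\iota W\ge\frac{c\,r\rho}{(1+r)^3}.\tag{9}$$
For the KL losses and Jeffreys, $W=0$. For every listed loss, $W=0$ at $\rho=0$.

*Step 4: the norm.* The flip-averaged loss is convex in $s$ and symmetric about $s=1/2$. Its $z$-derivative therefore vanishes at $z=0$, and the product of this derivative with $z$ is nonnegative. So the first term of $U$ is nonpositive and vanishes at $r=0$. With $\gamma=0$,
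$$U\le\alpha\,\mathbb E\big[|X|e^{-r|X|}\big]\le\alpha\min(1,r^{-2})\le\frac{4\alpha}{(1+r)^2}.$$
Hence $(1+r_t)^3\le(1+r_0)^3+12\alpha t$.

Also $U(0,\rho)\ge0$, so on any bounded range of $r$ we have $U\ge-Cr$ for some $C$. The norm can reach neither zero nor infinity in finite time. The field (7) is locally Lipschitz away from the origin, so the flow exists uniquely for all time.

*Step 5: integration.* The values $\rho=0$ and $\rho=1$ are stationary in (8), so $\rho_t\in(0,1)$ throughout. Since $J=\sqrt{1-\rho^2}/\rho$,
$$\frac d{dt}\ln J_t=-\frac W{r_t\rho_t}.$$
Combining this with Steps 3 and 4 proves the bounds on $J_t$ and the monotonicity claims. The limits follow from $\tau(t)\to\infty$. ∎

### B.5 Proof of Theorem 4.3

*Step 1: sampling error.* For Hellinger and JS, respectively,
$$\partial_z\ell=s\bar s\Big(\sqrt{\bar w/\bar s}-\sqrt{w/s}\Big),\qquad\partial_z\ell=\tfrac12s\bar s\Big(\ln(1+\bar w/\bar s)-\ln(1+w/s)\Big).$$
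Both have absolute value at most $1$. Apart from weight decay, each sample gradient is therefore $x$ times a scalar bounded by $1+\alpha$.

In setting 2, flips do not change the sample gradients. These gradients obey the same bound, and their mean is $\nabla L$ at $\eta=1/2$. So the rest of the argument covers both settings.

Apply Lemma A.3 conditionally on the past at each step. With probability at least $1-\delta$, all $T$ gradient errors have norm at most
$$\Delta=C_1(1+\alpha)\sqrt{\frac{d+\ln(T/\delta)}m},$$
where $C_1$ is universal. We work on this event.

*Step 2: uniform drift bounds.* Displaying the dependence on $\eta$, we have
$$W_\eta=W_{1/2}+(\tfrac12-\eta)\,\beta\,\mathbb E[\kappa(rX,y)+\kappa(rX,-y)].\tag{10}$$
Since $\kappa>0$, the bound (9) holds for all $\eta\le1/2$ and $\rho\ge0$. For these values, Lemma A.2 gives
$$U(0,\rho)=\rho\,W(0,\rho)+\frac\alpha{\sqrt{2\pi}}\ge\frac\alpha{\sqrt{2\pi}}.$$
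For every $\eta$ we also have $U\le1+\alpha-\gamma r$.

Let $J=\sqrt{1-\rho^2}/\rho$ and $M=J_0+1$. Choose $r_-\in(0,r_0/2)$ small and $r_+>2r_0$ large, and set
$$\mathcal K=\{\theta:\ r_-\le r\le r_+,\ \rho>0,\ J\le M\}.$$
The corresponding set of pairs $(r,\rho)$ is compact. By the bounds above, there are $0<c\le C_0$ such that, on $\mathcal K$,
$$W\ge c,\qquad U\ge c\ \text{ if }r\le2r_-,\qquad U\le-c\ \text{ if }r\ge r_+/2,\qquad|U|,|W|\le C_0.\tag{11}$$
This holds uniformly for $\eta\in[0,1/2]$. After halving $c$ and doubling $C_0$, continuity extends it to $\eta\in[0,\eta_0]$ for some $\eta_0>1/2$. None of these constants depends on $d$.

*Step 3: the norm stays in range.* Suppose $\Delta\le c/2$. Fix $h>0$ with $4C_0h\le r_-$ and $18C_0^2h\le cr_+$. For $\theta\in\mathcal K$, the next iterate is
$$\theta'=(r+hU)v+hW(u-\rho v)+he,\qquad\|e\|\le\Delta.$$
Thus $\|\theta'-\theta\|\le3C_0h\le r_-$. The norm could fall below $r_-$ only from $r\le2r_-$, and there
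$$\|\theta'\|\ge\langle\theta',v\rangle\ge r+h(c-\Delta)\ge r.$$
It could exceed $r_+$ only from $r\ge r_+/2$, and there
$$\|\theta'\|^2\le r^2-hcr+9C_0^2h^2\le r^2.$$
Hence $\|\theta'\|\in[r_-,r_+]$.

*Step 4: the angle contracts.* Write $\theta'=Av+hWu+he$, where $A=r+h(U-\rho W)\in[r_-/2,2r_+]$. Then $\langle\theta',u\rangle\ge A\rho+hc/2>0$. The component of $\theta'$ orthogonal to $u$ has norm at most $A\rho J+h\Delta$. Therefore
$$J'\le\frac{A\rho\,J+(hc/2)(2\Delta/c)}{A\rho+hc/2}.$$
The right side is a convex combination of $J$ and $2\Delta/c\le1$. The weight on the second is at least $\mu=hc/(4r_++hc)$. It follows that $\theta'\in\mathcal K$ and
$$(J'-2\Delta/c)_+\le(1-\mu)(J-2\Delta/c)_+.$$
By induction, $J_T\le(1-\mu)^TM+2\Delta/c$.

For a large enough constant $C$ in the theorem, both terms are at most $\varepsilon$. In particular $\Delta\le c/2$, as assumed in Step 3. We conclude that $\operatorname{err}(\theta_T)\le J_T/\pi\le\varepsilon$. ∎
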